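# One Worst Case for All Risk Levels in Portfolios with Overlapping Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only univariate marginals are known, a single joint distribution maximizes the Conditional Value-at-Risk (CVaR) of a portfolio at every confidence level. We ask how much of this survives when the known marginals overlap. The *gap* of a cover is the smallest factor within which one joint distribution can match the worst-case excess of CVaR over the mean at all levels, for every portfolio and all feasible, finitely supported marginals. We determine the gap of every cover up to an absolute constant factor. It is finite exactly for covers with the running intersection property. For these covers it is governed by the independence number $w$ of the reduced clique graph: the gap equals one exactly when $w=1$, and it has order $\log w/\log\log w$ for large $w$. For the simple series cover on $N$ assets it is $(2+o(1))\ln N/\ln\ln N$. We also prove that reduced clique graphs are perfect, so that $w$ is computable in polynomial time.

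*Key words:* overlapping marginals, Conditional Value-at-Risk, comonotonicity, convex order, chordal graphs

## 1. Introduction

A worst-case risk calculation produces a bound and a distribution that attains it. The distribution is needed for stress testing and simulation, where the same model is examined at many confidence levels. With univariate marginals this causes no difficulty. Making the positions comonotonic maximizes the portfolio loss in convex order, and hence maximizes CVaR at all levels (see Meilijson and Nadas (1979)).

Doan, Li and Natarajan (2015) replaced univariate marginals by overlapping multivariate ones. Under the running intersection property, they computed the worst-case CVaR by linear programming and constructed an extremal distribution. That distribution depends on the confidence level. In this paper, we determine when this dependence can be removed and what is lost when it cannot.

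### 1.1. Problem Setup

Let $\mathcal E=\{\mathcal J_1,\dots,\mathcal J_R\}$ be a cover of $\{1,\dots,N\}$ in which no set contains another. An *instance* consists of a portfolio $\boldsymbol x$ and finitely supported marginals $\theta_r$ on the sets $\mathcal J_r$. We assume that the Fréchet class $\Theta$ of joint distributions with these marginals is nonempty. The loss $L=\tilde{\boldsymbol c}^T\boldsymbol x$ has the same mean $m$ throughout $\Theta$. Put $\mathrm{WCVaR}_\alpha=\max_{\theta\in\Theta}\mathrm{CVaR}^\theta_\alpha(L)$.

**Definition 1.** The *gap* of an instance is the infimum of the numbers $\kappa\ge1$ for which some $\theta\in\Theta$ satisfies
$$\mathrm{WCVaR}_\alpha-m\le\kappa\,\big(\mathrm{CVaR}^\theta_\alpha(L)-m\big),\qquad\forall\alpha\in(0,1).\tag{1}$$
The gap $\kappa(\mathcal E)$ of the cover is the supremum of the gaps of its instances.

Condition (1) says that $\kappa(L-m)$ under $\theta$ dominates, in convex order, $L-m$ under every member of $\Theta$ (see Shaked and Shanthikumar (2007), Section 3.A).

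For a nonnegative measure $\nu$, write $|\nu|$ for its mass, $\nu_r$ for its marginal on $\mathcal J_r$, and $\operatorname{val}(\nu)=\int(L-m)\,d\nu$. The value depends only on the marginals. Define
$$H_\theta(p)=p\,\big(\mathrm{CVaR}^\theta_{1-p}(L)-m\big)=\max\{\operatorname{val}(\nu):0\le\nu\le\theta,\ |\nu|=p\},\qquad H(p)=\max_{\theta\in\Theta}H_\theta(p).$$
Then (1) reads $H\le\kappa H_\theta$. The function $H_\theta(p)$ is concave in $p$ and in $\theta$, and it vanishes at $p=0,1$. Replacing $L$ by $-L$ turns $H_\theta(p)$ into $H_\theta(1-p)$.

We also use *labelled* instances, in which the variables take values in arbitrary finite sets and $L=\sum_ig_i(\tilde c_i)$.

**Lemma 1.** *Consider a labelled instance on any family of sets. Suppose that its set of loss distributions is a Hausdorff limit, in the 1-Wasserstein metric, of the corresponding sets for instances on $\mathcal E$. Then its gap is at most $\kappa(\mathcal E)$.*

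*Proof.* Fix $\kappa>\kappa(\mathcal E)$ and choose a loss distribution satisfying (1) in each approximating instance. The limit set is compact, so a subsequence converges to one of its members. Since $H_\theta(p)$ is Lipschitz in the loss distribution, (1) passes to the limit. □

Labelled instances therefore do not increase $\kappa(\mathcal E)$. Indeed, we can perturb each $g_i$ to be injective, take $g_i(\tilde c_i)$ as the loss of asset $i$, and use equal weights.

### 1.2. Regular Covers and Their Width

Let $\mathcal G$ be the graph in which two assets are adjacent if they lie in a common $\mathcal J_r$. A cover is *regular* if pairwise consistent marginals always have a joint distribution. Each of the following is equivalent to regularity (see Vorob'ev (1962) and Beeri et al. (1983)):

- The cover has the running intersection property.
- The graph $\mathcal G$ is chordal, and each of its cliques lies in some $\mathcal J_r$.
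- There is a *junction tree*, namely a tree on $\{1,\dots,R\}$ in which $\{r:i\in\mathcal J_r\}$ is connected for every asset $i$.

**Definition 2.** The *reduced clique graph* $\Gamma$ of a regular cover has vertices $1,\dots,R$. Distinct $r$ and $s$ are adjacent if every path in $\mathcal G$ from $\mathcal J_r\setminus\mathcal J_s$ to $\mathcal J_s\setminus\mathcal J_r$ meets $\mathcal J_r\cap\mathcal J_s$. The *width* $w$ of the cover is the largest size of an independent set of $\Gamma$.

For connected $\mathcal G$, this graph was introduced by Galinier et al. (1995). Partitions and star covers have width one. If the cover is the edge set of a tree, as in the spanning tree method of Doan et al. (2015), then $\Gamma$ is its line graph and $w$ is its matching number. In particular, the simple series cover $\{\{1,2\},\dots,\{N-1,N\}\}$ has width $\lfloor N/2\rfloor$.

**Theorem 1.** *Let $\mathcal E$ be a cover.*

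*(a) If $\mathcal E$ is irregular, then $\kappa(\mathcal E)=\infty$.*

*(b) If $\mathcal E$ is regular, then $\kappa(\mathcal E)=1$ when $w=1$, and $4/3\le\kappa(\mathcal E)<\infty$ when $w\ge2$.*

*(c) Uniformly over regular covers, as $w\to\infty$,*
$$\Big(\frac1{80}-o(1)\Big)\frac{\ln w}{\ln\ln w}\le\kappa(\mathcal E)\le(2+o(1))\frac{\ln w}{\ln\ln w}.$$

*(d) For the simple series cover, $\kappa(\mathcal E)=(2+o(1))\ln N/\ln\ln N$. Thus the constant 2 in (c) is best possible.*

The closest earlier results concern star covers, where conditional comonotonicity gives a largest sum in convex order (see Rüschendorf (1991), Kaas et al. (2000) and Bernard et al. (2017)). The case $w=1$ is an iteration of that argument. For more general overlaps, Embrechts and Puccetti (2010), Doan et al. (2015) and Dhara et al. (2021) bound one objective at a time. Mao et al. (2022) study the least upper bound of an uncertainty set in increasing convex order, which need not belong to the set. The gap measures how closely a member of a Fréchet class can approach this bound.

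Section 2 develops the combinatorics of the width. Sections 3 and 4 prove the upper and lower bounds for regular covers. Section 5 treats irregular covers, and Section 6 concludes.

## 2. Structure of a Regular Cover

In Sections 2–4, the cover is regular and $T$ is a fixed junction tree. For an edge $f=\{r,s\}$ of $T$, put
$$\mathcal K_f=\mathcal J_r\cap\mathcal J_s,\qquad S_f=\{t:\mathcal K_f\subseteq\mathcal J_t\}.$$
Marginals that agree on each $\mathcal K_f$ are consistent. The set $S_f$ is a subtree containing $f$, and
$$\text{if an edge $g$ lies in $S_f$, then }S_g\subseteq S_f.\tag{2}$$
Moreover,
$$r,s\text{ are adjacent in }\Gamma\iff r,s\in S_f\text{ for some edge $f$ separating them in }T.\tag{3}$$
To see this, note that $\mathcal K_f$ separates the assets on the two sides of $f$, which gives the implication from right to left. If the right side fails, every $\mathcal K_f$ on the path from $r$ to $s$ contains an asset outside $\mathcal J_r\cap\mathcal J_s$. These assets form a walk from $\mathcal J_r\setminus\mathcal J_s$ to $\mathcal J_s\setminus\mathcal J_r$ that avoids the intersection.

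**Lemma 2.** *If $C$ is a clique of $\Gamma$ with $|C|\ge2$, then some edge $f$ of $T$ has members of $C$ on both sides and satisfies $C\subseteq S_f$.*

*Proof.* Among the edges with members of $C$ on both sides, choose $f$ with $S_f$ maximal. Given $r\in C$, take $s\in C$ on the other side of $f$, and let $g$ witness their adjacency in (3). Then $f$ lies in $S_g$. By (2) and maximality, $S_f=S_g\ni r$. □

**Lemma 3.** *The graph $\Gamma$ is perfect, and its vertices can be partitioned into $w$ cliques.*

The proof is in the Appendix. Mayhew and Probert (2024) had shown that reduced clique graphs contain no induced five-cycle. Since independence numbers of perfect graphs are computable in polynomial time (Grötschel et al. 1981), so is $w$.

We next describe independent sets. Call a subtree $Q$ of $T$ a *region* if $S_f\subseteq Q$ for every edge $f$ of $Q$. Single vertices are regions. For any subtree $Y$, the set $\overline Y=Y\cup\bigcup_{f\text{ in }Y}S_f$ is a region by (2), because each of its edges lies in one of these sets $S_f$.

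**Lemma 4.** *Let $I$ be an independent set of $\Gamma$ with $|I|\ge2$. There are a rooted binary tree with leaf set $I$ and a region $Q_v$ for each of its nodes $v$ such that:*

*(i) $Q_v\cap I$ is the set $I_v$ of leaves below $v$;*

*(ii) the regions of the two children of a node $u$ lie in $Q_u$ and have a common vertex $b_u\notin I$.*

*Proof.* Give the root the region $T$. Suppose that $Q_u$ has been chosen and that $I_u=Q_u\cap I$ has at least two elements. Let $Y$ be the smallest subtree containing $I_u$, and choose an edge $f$ of $Y$ with $S_f$ maximal. If $S_f$ contains some $r\in I$, choose $f$ farthest from $r$ among the edges of $Y$ with this same set $S_f$.

Both components $Y',Y''$ of $Y-f$ meet $I$. By (3), we can name them so that $S_f\cap I\subseteq Y''$. Let $b_u$ be the end of $f$ in $Y'$. It lies in $S_f$, so $b_u\notin I$. Give the children the regions $\overline{Y'}$ and $\overline{Y''\cup\{b_u\}}$. Then (ii) holds.

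If $g$ is an edge of $Y$ and $S_g$ meets both sides of $f$, then $S_g=S_f$ by (2). Hence the second region meets $I$ exactly in $Y''\cap I$. An edge $g$ of $Y'$ can have $S_g=S_f$ only when $S_f\cap I=\emptyset$, by the choice of $f$. Hence the first region meets $I$ exactly in $Y'\cap I$. Repeating the construction for the children gives (i). □

## 3. Upper Bound for a Regular Cover

### 3.1. Covers of Width One

**Proposition 1.** *If $w=1$, every labelled instance has a distribution whose loss is largest in convex order.*

*Proof.* We use induction on $R$, the case $R=1$ being trivial. By Lemma 2, some $\mathcal K_f$ lies in every $\mathcal J_r$. Conditioning on its value therefore gives prescribed conditional marginals. By (3), the covers on the two sides of $f$ have width one.

Write $L=L'+L''$, with one summand for each side. By induction, each side has a conditional distribution that maximizes its summand in convex order. Couple these distributions so that $L'$ and $L''$ are comonotonic. CVaR is subadditive, and it is additive for comonotonic variables, so this coupling maximizes the conditional loss in convex order. Mixing over the conditioning value preserves convex order. □

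### 3.2. Covers of Arbitrary Width

All measures in this subsection are nonnegative and live on the product of the univariate supports. Write $\mu\preceq\nu$ if $\mu_r\le\nu_r$ for all $r$. By regularity, the differences $\nu_r-\mu_r$ are then the marginals of a measure. Call $\nu$ *admissible* if $\nu_r\le\theta_r$ for all $r$. An admissible measure can thus be completed to a member of $\Theta$ by adding a measure. Put
$$G(p)=\max\{\operatorname{val}(\nu):\nu\text{ admissible},\ |\nu|\le p\},\qquad p\ge0.$$
This parametric linear program has a concave, nondecreasing, piecewise linear value. It satisfies $G(0)=0$, it is constant for $p\ge1$, and $G\ge H$ on $[0,1]$.

The following lemma lets us treat a whole clique of $\Gamma$ as one constraint.

**Lemma 5.** *For a clique $C$ of $\Gamma$ and measures $\psi,\nu$, there is $\mu\preceq\nu$ with $|\mu|=\min\{|\psi|,|\nu|\}$ and $\mu_r\ge\min\{\psi_r,\nu_r\}$ for all $r\in C$.*

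*Proof.* It suffices to achieve $|\mu|\le|\psi|$, since a convex combination of $\mu$ and $\nu$ then has the required mass. We use induction on $|C|$. If $C=\{r\}$, multiply $\nu$ by the density $\min\{1,\psi_r/\nu_r\}$.

Otherwise, take $f$ from Lemma 2. It splits $C$ into $C'$ and $C''$. For each value $a$ of the variables in $\mathcal K_f$, let $\psi^a,\nu^a$ be the restrictions of $\psi,\nu$ to that value. Apply the induction hypothesis to $\psi^a,\nu^a$, once with $C'$ and once with $C''$. The two resulting measures have equal mass and are concentrated at $a$ on $\mathcal K_f$. Hence there is $\mu^a\preceq\nu^a$ with the marginals of the first on the side of $C'$ and those of the second on the side of $C''$.

Put $\mu=\sum_a\mu^a$. Then $\mu\preceq\nu$ and $|\mu|\le|\psi|$. For $r\in C$ we have $\mathcal K_f\subseteq\mathcal J_r$, so $\sum_a\min\{\psi^a_r,\nu^a_r\}=\min\{\psi_r,\nu_r\}$. □

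**Lemma 6.** *If $\psi$ and $\nu$ are admissible, there is $\bar\nu\preceq\nu$ such that $\psi+\bar\nu$ is admissible and $\operatorname{val}(\bar\nu)\ge\operatorname{val}(\nu)-G(w|\psi|)$.*

*Proof.* Partition $\Gamma$ into $w$ cliques. For each clique $C$ in turn, apply Lemma 5 to $\psi$ and the current $\nu$, and subtract the marginals of $\mu$ from those of $\nu$. For $r\in C$,
$$\psi_r+\nu_r-\mu_r\le\max\{\psi_r,\nu_r\}\le\theta_r,$$
and later subtractions preserve this inequality. The sum of the subtracted measures is admissible and has mass at most $w|\psi|$. □

**Theorem 2.** *Let $n\ge4$ be an integer and $b=\lceil\log_2n\rceil$. If $(n/2)^{n-b}\ge nw$, then $\kappa(\mathcal E)\le2n^2/(n-1)$.*

*Proof.* We may assume $G(1)>0$. Put $a=n/2$ and $\delta=(n-1)/n^2$.

We first select a sequence of tail masses. Choose $p_1>0$ such that $G$ is linear on $[0,ap_1]$. Given $p_1,\dots,p_t$, let $\sigma_t=\sum_{s\le t}G(ap_s)$. If $\sigma_t\ge G(1)$, put $p_{t+1}=\infty$ and stop. Otherwise define $p_{t+1}$ by $G(p_{t+1})=\sigma_t$. Since $G$ increases strictly until it reaches its maximum, we then have
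$$p_{t+1}\ge ap_t,\qquad G(p_{t+1})\ge2G(p_t).\tag{4}$$
The second inequality uses $\sigma_1=aG(p_1)$, and $\sigma_t=G(p_t)+G(ap_t)$ for $t\ge2$. It shows that the procedure stops.

Next, let $\nu^t$ attain $G(ap_t)$. For $t=1,2,\dots$, obtain $\bar\nu^t$ by applying Lemma 6 to $\nu^t$ and
$$\psi^t=\sum_{s<t,\ s\equiv t\ (\mathrm{mod}\ n)}\bar\nu^s,$$
which is admissible by induction. No value is lost when $t\le n$. For $t>n$, (4) gives $|\psi^t|\le np_{t-n}$, so $w|\psi^t|\le a^{n-b}p_{t-n}\le p_{t-b}$. The value lost is therefore at most $G(p_{t-b})\le G(p_t)/n$. In both cases,
$$\operatorname{val}(\bar\nu^t)\ge(1-1/n)\,G(ap_t).$$

The measure $\frac1n\sum_t\bar\nu^t$ is an average of $n$ admissible measures, one for each residue class. Complete it to $\theta^+\in\Theta$. For $p_t\le p<p_{t+1}$, the submeasure $\frac1n\sum_{s\le t}\bar\nu^s$ has mass at most $p_t$ and value at least $\delta\sigma_t\ge\delta G(p)$. For $p<p_1$, multiply the submeasure for $p_1$ by $p/p_1$. Thus, for each $p\in(0,1)$, some $p'\le p$ satisfies $H_{\theta^+}(p')\ge\delta H(p)$. Concavity and $H_{\theta^+}(1)=0$ give
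$$H_{\theta^+}(p)\ge(1-p)\,\delta H(p).$$

Applying the same argument to $-L$ gives $\theta^-\in\Theta$ with $H_{\theta^-}(p)\ge p\,\delta H(p)$. Hence $\theta=(\theta^++\theta^-)/2$ satisfies $H_\theta\ge\delta H/2$. □

We make three remarks.

(a) The hypothesis holds for all large $n$, and the least such $n$ is $(1+o(1))\ln w/\ln\ln w$. Together with Proposition 1, this proves all upper bounds in Theorem 1.

(b) Mixing optimal solutions over geometrically spaced sizes is an idea from cardinality-robust optimization (Matuschke et al. 2018). Kobayashi and Takazawa (2017) used it to obtain a factor logarithmic in an exchange parameter of an independence system. They also gave a lower bound of type $\log/\log\log$ for knapsack constraints. Lemmas 3 and 5 show that $w$ plays the role of the exchange parameter here.

(c) For a probability measure $\pi$ on confidence levels, consider the spectral risk measure $\rho_\pi=\int\mathrm{CVaR}_\alpha\,d\pi$. The gap of an instance is the least $\kappa\ge1$ such that
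$$\int\mathrm{WCVaR}_\alpha\,d\pi-m\le\kappa\Big(\max_{\theta\in\Theta}\rho^\theta_\pi(L)-m\Big)\qquad\text{for all }\pi.$$
Indeed, (1) implies this inequality. Conversely, the inequality and the minimax theorem give (1) on each finite set of levels, and compactness of $\Theta$ gives it on all levels. Theorem 1 thus also measures the error made by aggregating separately computed CVaR bounds.

## 4. Lower Bounds for a Regular Cover

### 4.1. Auxiliary Variables

Take finitely many variables $y_l$ with finite ranges, and assign to each a region $Q_l\ne T$. We say that $r$ *sees* $y_l$ if $r\in Q_l$. An *auxiliary instance* prescribes, for each $r$, the joint distribution of the variables that $r$ sees. We require these marginals to have a joint distribution, and the loss to have the form $\sum_lg_l(y_l)$.

The original assets can simulate such an instance. We use additive secret sharing, with a separate sharing for each authorized set as in Ito et al. (1989).

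**Lemma 7.** *Every auxiliary instance has gap at most $\kappa(\mathcal E)$.*

*Proof.* By perturbation, scaling and Lemma 1, we may assume that the $y_l$ are integers and $L=\sum_ly_l$. The *authorized sets* for $y_l$ are the sets $\mathcal K_f$ with $f$ an edge of $Q_l$. If $Q_l=\{r\}$, the only authorized set is $\mathcal J_r$. Authorized sets are nonempty because $Q_l\ne T$. Moreover, $\mathcal J_r$ contains an authorized set for $y_l$ exactly when $r\in Q_l$.

Fix a large integer $D$. For each $l$ and each of its authorized sets, split $y_l$ into integer shares, one per asset in the set. All shares but one are independent and uniform on $\{1,\dots,D\}$, and the last makes their sum equal to $y_l$. Changing $y_l$ changes the distribution of any proper subset of these shares by $O(1/D)$ in total variation, as one sees by shifting a missing share.

Label each asset by the list of its shares. Designate one sharing for each $l$, and let the loss of an asset be the sum of its designated shares. Each distribution $\theta$ in the auxiliary class now lifts to a distribution $\hat\theta$ of the assets with the same loss. Fix one such $\theta^0$, and prescribe on $\mathcal E$ the marginals of $\hat\theta^0$.

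Under any distribution with these marginals, the sharings of $y_l$ on two incident edges of $Q_l$ have equal sums, because both lie in one $\mathcal J_r$. As $Q_l$ is connected, $y_l$ is well defined. The variables seen by $r$ can be read from $\mathcal J_r$ and have their prescribed distribution. Hence every loss distribution of the new instance occurs in the auxiliary instance. In particular, the losses are bounded independently of $D$.

Conversely, let $\theta$ belong to the auxiliary class. The set $\mathcal J_r$ contains no complete sharing of a variable that $r$ does not see. Hence $\hat\theta_r$ is within $O(1/D)$ of $\hat\theta^0_r$ in total variation. Multiplying $\hat\theta$ by $\min_r\min\{1,\hat\theta^0_r/\hat\theta_r\}$ gives an admissible measure of mass $1-O(1/D)$, which can be completed to a member of the new class. Let $D\to\infty$ and apply Lemma 1. □

**4.1.1. Example.** Consider the simple series cover with $N=4$. Let $\tilde c_1$ and $\tilde c_4$ each be uniform on $\{-1,0,1\}$, with $\tilde c_2=|\tilde c_1|$ and $\tilde c_3=|\tilde c_4|$. Let $(\tilde c_2,\tilde c_3)$ be uniform on $\{(1,1),(1,0),(0,1)\}$, and take $L=\tilde c_1+\tilde c_4$.

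On these three events the loss can be $(2,-1,-1)$, and it can be $(-2,1,1)$. Hence $H(1/3)+H(2/3)\ge4/3$. For any $\theta$, however, $H_\theta(1/3)+H_\theta(2/3)$ is the integral of $L$ over its top third minus that over its bottom third. This is at most one, since $|L|\le2$ on the first event and $|L|\le1$ elsewhere. The gap is therefore at least $4/3$.

Now take any regular cover with $w\ge2$, and apply Lemma 4 to an independent pair $\{r,s\}$. Assigning the four variables to the regions $\{r\},Q_r,Q_s,\{s\}$ reproduces this instance. By Lemma 7, $\kappa(\mathcal E)\ge4/3$, which completes Theorem 1(b).

### 4.2. A Lower Bound for Every Regular Cover

We construct $n$ tail events of very different probabilities. At each member of an independent set, the events look alike and must compete for the same probability mass.

**Theorem 3.** *If $n\ge4$ is an integer and $4n^n\le w$, then $\kappa(\mathcal E)\ge n/80$.*

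*Proof.* Apply Lemma 4 to an independent set $I$ of size $w$.

*Step 1: Random tokens.* For $j=1,\dots,n$, place $n^j$ tokens of colour $j$ on $I$, all independently and uniformly. For a node $v$ of the binary tree, let $t_{v,j}$ be the number of these tokens in $I_v$. Its mean is $e_{v,j}=n^j|I_v|/w$. Call $v$ *$j$-heavy* if $e_{v,j}>1/4$. The root is $j$-heavy and no leaf is. A *$j$-cluster* is a node that is not $j$-heavy but whose parent is. The sets $I_v$ of the $j$-clusters partition $I$.

Consider a token of colour $j$ in a $j$-cluster $v$ with parent $u$. Call it *good* if $t_{v,j}=1$ and $t_{u,j}\le8e_{u,j}$. Condition on its position and apply Markov's inequality to the other tokens of its colour. The first requirement fails with probability at most $1/4$. So does the second, because $8e_{u,j}>1+4e_{u,j}$. Each token is thus good with probability at least $1/2$.

*Step 2: The instance.* Given a set $X\subseteq I$, put $a_v=1$ if $X$ meets $I_v$, and $a_v=0$ otherwise. We use the following auxiliary variables:

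- For each nonroot node $v$, a variable on $Q_v$ records $a_v$ and those $t_{v,j}$ for which $v$ is $j$-heavy.
- For each internal node $u$, a variable on $\{b_u\}$ records $a_v$ and all $t_{v,j}$ for both children $v$.
- For each $r\in I$, there is a variable $z_r\in\{0,1\}$ on $\{r\}$.

With $\Lambda=\sum_jn^j$, define
$$L=\sum_{j=1}^n2^{-j}\,\#\{j\text{-clusters }v:a_v=1,\ t_{v,j}\ge1\}-\Lambda\sum_{r\in I}z_r.$$
The data of a cluster are read from the variable on $\{b_u\}$, where $u$ is its parent. Thus $L$ has the required additive form.

For $k=1,\dots,n$, let $X$ be the set of positions of the good tokens of colour $k$. Let $\nu^k$ be the resulting distribution of the variables other than $z$, scaled to have mass $s_k=w/(8n^k)$. Define $\nu^0$ in the same way with $X=\emptyset$, and choose its mass so that $\mu=\sum_{k=0}^n\nu^k$ has a large mass $F$.

We extend $\mu$ by drawing each $z_r$ conditionally on the other variables seen by $r$. On an outcome with $a_r=0$, put $z_r=0$. On an outcome with $a_r=1$, give $z_r=0$ the largest mass that any single $\nu^k$ assigns to this outcome, and give the rest to $z_r=1$. Prescribe the marginals of $\mu/F$. Then $m=O(1/F)$ as $F\to\infty$.

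The measure $\nu^k/F$, extended by $z=0$, has marginals below the prescribed ones. It can be completed to a member of the class, because $T$ is also a junction tree for the auxiliary variables. Each good token of colour $k$ contributes $2^{-k}$ to its loss. Hence
$$2^kF\,H(s_k/F)\ge s_kn^k/2-o(1)=w/16-o(1).\tag{5}$$

*Step 3: The common constraint.* Fix $r\in I$. Apart from $z_r$, it sees only the variables on $Q_v$ for the nodes $v$ on its path to the root. When $a_r=1$, all their indicators equal one. The outcome is then determined by the vector $\tau$ of recorded counts, whose distribution does not depend on $k$.

Let $u$ be the lowest $k$-heavy ancestor of $r$. Given $\tau$, the count $t_{u,k}$ is known, and the tokens it counts are uniform on $I_u$. So $r$ holds a good token of colour $k$ with conditional probability at most $8e_{u,k}/|I_u|=1/s_k$. It follows that $\nu^k(a_r=1,\tau)\le\mathbb P(\tau)$ for every $k$. Summing over $\tau$ gives
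$$\mu(a_r=1,\ z_r=0)\le1.\tag{6}$$

*Step 4: An arbitrary joint distribution.* Let $\theta$ have the prescribed marginals. For an internal node $u$ with children $v',v''$, the marginal at $b_u$ forces the recorded copies to agree. It also forces $t_{u,j}=t_{v',j}+t_{v'',j}$ when $u$ is $j$-heavy, where the count at the root is $n^j$. For nonroot $u$, it forces $a_u=\max\{a_{v'},a_{v''}\}$. Consequently, the number of $j$-clusters counted in $L$ is at most $\min\{\sum_ra_r,\,n^j\}$.

Put $A=\sum_{r\in I}a_r$ when $z=0$, and $A=0$ otherwise. By (6) and the choice of $\Lambda$,
$$F\,\mathbb E_\theta A\le w,\qquad L\le\phi(A):=\sum_{j=1}^n2^{-j}\min\{A,n^j\}.$$
Splitting the sum at $j=k$ and using $n\ge4$ gives $2^{k+1}\phi(A)\le4A+8n^{k-1}$. Let $A^*$ be the decreasing rearrangement of $A$ under $F\theta$, and put $s_{n+1}=0$. Then
$$\sum_{k=1}^n2^k\int_0^{s_k}\phi(A^*)\le\sum_{k=1}^n\int_{s_{k+1}}^{s_k}2^{k+1}\phi(A^*)\le4w+\sum_{k=1}^n8n^{k-1}s_k=5w.$$
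Thus $\sum_k2^kF\,H_\theta(s_k/F)\le5w+o(1)$, uniformly in $\theta$. Compare this with the sum of (5) over $k$, let $F\to\infty$, and apply Lemma 7. □

The largest permitted $n$ is $(1+o(1))\ln w/\ln\ln w$. This completes Theorem 1(c).

### 4.3. Series Case

**Proposition 2.** *The simple series cover has gap at least $(2-o(1))\ln N/\ln\ln N$.*

*Proof.* For large $n$, put $B=\lceil\ln n\rceil$, $D=nB^2$ and $V=D^{n+1}$. Form a network with a source, a sink, and nodes $a_t,b_t$ for $0\le t\le V$. The following arcs carry one unit of flow:

- the *gates* $a_t\to b_t$;
- the arcs from the source to each $a_t$, and from each $b_t$ to the sink;
- two *jumps* $b_t\to a_{t+D^j}$, with losses $B^j$ and $-B^j$, whenever $1\le j\le n$ and $t+D^j\le V$.

Balance the flow with arcs from the source to the $b_t$ and from the $a_t$ to the sink. Only jumps have nonzero loss. Let $F$ be the total flow.

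Place the source, $a_0,b_0,\dots,a_V,b_V$ and the sink in consecutive odd layers. Subdivide each arc at every intermediate layer, and charge its loss to its first new node. Let $\tilde c_i$ range over layer $i$, and take the flows divided by $F$ as bivariate marginals. This is a labelled instance on $4V+7$ assets with $m=0$. Its Fréchet class consists of the normalized path decompositions of the flow.

The positive jumps of length $D^k$ are covered by $D^k$ arc-disjoint paths that use no other jumps. The same holds for the negative jumps. Hence
$$F\,H(D^k/F)\ge(1-1/D)B^kV,\qquad F\,H(1-D^k/F)\ge(1-1/D)B^kV.\tag{7}$$

Fix $\theta\in\Theta$. Let $y_j^\pm$ be $F$ times the expected number of jumps with loss $\pm B^j$ that directly follow a gate. The gate capacities give $\sum_j(y_j^++y_j^-)\le V+1$. Only the first jump of a path can fail to follow a gate, and a path has at most $V/D^j$ jumps of length $D^j$. Therefore
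$$\frac{F\,H_\theta(D^k/F)}{B^kV}\le\frac{D^kB^n}{B^kV}+\sum_{j\le k}B^{j-k}\frac{y_j^+}V+\sum_{j>k}\Big(\frac BD\Big)^{j-k}.$$
The same bound holds at $1-D^k/F$ with $y_j^-$ in place of $y_j^+$. The sum of these $2n$ bounds is at most
$$\frac{2n}D+\frac B{B-1}\cdot\frac{V+1}V+\frac{2nB}{D-B}=1+o(1).$$
By (7), the gap is at least $(2-o(1))n$. Given $N$, take the largest $n$ with $4V+7\le N$ and make the remaining assets constant. Then $n=(1+o(1))\ln N/\ln\ln N$. □

Together with Theorem 2, this proves Theorem 1(d).

## 5. Irregular Covers

For an irregular cover, we construct marginals that fix a moment of the loss but allow that moment to come from any of arbitrarily many scales. We preserve the marginals by taking mixed differences. This is a standard device, and Zhao (2026) uses its smooth version to study when pairwise marginals identify CVaR at a given level.

*Proof of Theorem 1(a).* It suffices to treat the cover by all $(k-1)$-subsets of $k\ge3$ assets. If some clique of $\mathcal G$ lies in no $\mathcal J_r$, take a minimal such clique and make the other assets constant. Otherwise $\mathcal G$ has a chordless cycle $i_1,\dots,i_l$ with $l\ge4$. Make the other assets constant, prescribe $\tilde c_{i_3}=\dots=\tilde c_{i_l}$, and invest only in $i_1,i_2,i_3$. This gives the case $k=3$.

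Let $q$ be the largest even integer at most $k-1$. Let $P_0$ be uniform on $\{0,\dots,k-1\}$, and let $\ell_0,\dots,\ell_{k-1}$ be the Lagrange polynomials for these points. With $\delta_a$ denoting a unit mass at $a$, the signed measure
$$\Delta_a=\delta_a+\delta_{-a}-\sum_s\big(\ell_s(a)+\ell_s(-a)\big)\delta_s$$
annihilates polynomials of degree less than $k$. Its coefficients are even polynomials in $a$ of degree at most $q$. Hence, for some $\epsilon>0$ depending only on $k$, each
$$P_j=P_0+p_j\Delta_{2^j},\qquad p_j=\epsilon2^{-qj},\qquad j\ge1,$$
is a probability measure with mass at least $p_j$ at $2^j$.

Identify finitely supported signed measures on $\mathbb Z$ and $\mathbb Z^k$ with their generating Laurent polynomials. The matching moments give $P_j(t)-P_0(t)=(1-t)^kh_j(t)$ for a Laurent polynomial $h_j$. Fix $n$. For a large integer $D$ and $1\le j\le n$, put
$$U=\prod_{i=2}^k\frac1D\sum_{s=0}^{D-1}\Big(\frac{z_i}{z_1}\Big)^s,\qquad\sigma_j=h_j(z_1)\,U\prod_{i=1}^k(1-z_i),\qquad\eta_j=\sigma_j-(P_j-P_0)(z_1)\,U.$$
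All proper marginals of $\sigma_j$ vanish. Since $\|(z_i-z_1)U\|_1\le2/D$, we have $\|\eta_j\|_1=O(1/D)$. Let $\eta$ be the sum of the coefficientwise absolute values of $\eta_1,\dots,\eta_n$. The measures
$$P_0(z_1)U+\eta+\sigma_j=P_j(z_1)U+\eta+\eta_j$$
are nonnegative and have the same proper marginals. After normalization they belong to one Fréchet class.

Take $L=\sum_i\tilde c_i$. Under the $j$th distribution, $L$ is bounded independently of $D$, and its distribution tends to $P_j$. Since $q\le k-1$, the marginals determine $\mathbb E(L-m)^q$. For large $D$, we therefore have $m\le k$ and $\mathbb E_\theta(L-m)^q\le k^q$ throughout the class. Hardy's inequality states that $\int_0^1|p^{-1}\int_0^pf|^q\,dp\le(q/(q-1))^q\int_0^1|f|^q$. Applied to the decreasing rearrangement of $L-m$, it gives
$$\int_0^1\big(H_\theta(p)/p\big)^q\,dp\le(2k)^q,\qquad\forall\theta\in\Theta.$$

On the other hand, if $j\le n$, $2^j\ge2k$ and $D$ is large, then $H(p)/p\ge2^{j-1}$ on $(p_j/4,p_j/2]$. These intervals are disjoint, and each contributes at least $\epsilon2^{-q-2}$ to $\int_0^1(H(p)/p)^q\,dp$. Since $n$ is arbitrary, no finite $\kappa$ satisfies (1) for all instances. □

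## 6. Conclusion

The running intersection property is exactly the condition under which one distribution can serve, up to a finite factor, as the worst case at all CVaR levels. Among regular covers, the order of this factor is determined by the width, however many assets or marginals there are. For a spanning tree it is determined by the matching number.

Our lower bounds are worst-case statements over the marginals, and the growing ones use extreme confidence levels. The gap for a particular data set may be much smaller. Two questions remain open: the best lower constant in Theorem 1(c), and the exact gap of the series cover on four assets.

## Appendix: Proof of Lemma 3

By the strong perfect graph theorem (Chudnovsky et al. 2006), a graph is perfect if neither it nor its complement has an induced odd cycle of length at least five. We verify this condition. It makes the complement of $\Gamma$ perfect as well, which gives the partition into $w$ cliques.

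Suppose that a vertex set $X$ induces such a cycle in $\Gamma$ or in its complement. Call an edge $f$ of $T$ a *link* if $S_f$ contains members of $X$ on both sides of $f$. A link is *pendant at $a$* if $a$ is the only member of $X$ on one of its sides. For $a,b\in X$, write $a\to b$ if $b\in S_g$ for some link $g$ pendant at $a$.

This relation is transitive. Let $a\ne b$, and let $g$ and $h$ witness $a\to b$ and $b\to c$. Then $h$ separates $a$ from $b$, so it lies in $S_g$. By (2), $c\in S_h\subseteq S_g$. If all links were pendant, (3) would make $\Gamma[X]$ a comparability graph. This is impossible, since comparability graphs are perfect.

Among the nonpendant links, choose $f$ with $S_f$ maximal. It splits $X$ into sets $A$ and $B$, each of size at least two. The sets $A_0=A\cap S_f$ and $B_0=B\cap S_f$ are nonempty and completely joined in $\Gamma$. Let $M$ consist of the members of $X\setminus S_f$ that are adjacent to all of $A_0\cup B_0$. Put $A_1=A\setminus(A_0\cup M)$ and $B_1=B\setminus(B_0\cup M)$.

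We claim that every edge $ab$ of $\Gamma$ between $A$ and $B$ has both ends in $S_f$ or has an end in $M$. Let $g$ witness this edge in (3), so that $S_g\supseteq S_f$. If equality holds, we are done. Otherwise maximality makes $g$ pendant, say at $a$. Then $a\notin S_f$, since otherwise $g$ would lie in $S_f$ and (2) would give equality. Also, $a$ is adjacent to every other member of $X\cap S_g$. Hence $a\in M$, which proves the claim.

Suppose first that $\Gamma[X]$ is the cycle. It has no triangle, so $M=\emptyset$. The cut between $A$ and $B$ then has exactly $|A_0||B_0|$ edges, and this number is even. Degrees are two and there is no four-cycle, so we may assume $|A_0|=1$ and $|B_0|=2$. The nonempty set $A_1$ then has no neighbour in $X\setminus A_1$, a contradiction.

Suppose instead that the complement of $\Gamma[X]$ is the cycle. In this cycle there are no edges between any two of $A_0$, $B_0$ and $M$. Hence $|A_1\cup B_1|\ge2$, and $|A_1\cup B_1|\ge3$ if $M\ne\emptyset$. By the claim, the cycle joins $A_1$ completely to $B_0\cup B_1$, and $B_1$ completely to $A_0\cup A_1$.

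If $A_1$ and $B_1$ are both nonempty, the degree bound makes $A_0,A_1,B_0,B_1$ singletons. Then $M=\emptyset$ and $|X|=4$, a contradiction. If, say, $B_1=\emptyset$, the degree bound at $B_0$ gives $|A_1|=2$, so again $M=\emptyset$. Then $B_0=B$ has at least two members, and these form a four-cycle with $A_1$. This is also a contradiction. □

## References

Beeri, C., R. Fagin, D. Maier, M. Yannakakis. 1983. On the desirability of acyclic database schemes. *Journal of the ACM* **30**(3) 479–513.

Bernard, C., L. Rüschendorf, S. Vanduffel, R. Wang. 2017. Risk bounds for factor models. *Finance and Stochastics* **21**(3) 631–659.

Chudnovsky, M., N. Robertson, P. Seymour, R. Thomas. 2006. The strong perfect graph theorem. *Annals of Mathematics* **164**(1) 51–229.

Dhara, A., B. Das, K. Natarajan. 2021. Worst-case expected shortfall with univariate and bivariate marginals. *INFORMS Journal on Computing* **33**(1) 370–389.

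Doan, X. V., X. Li, K. Natarajan. 2015. Robustness to dependency in portfolio optimization using overlapping marginals. *Operations Research* **63**(6) 1468–1488.

Embrechts, P., G. Puccetti. 2010. Bounds for the sum of dependent risks having overlapping marginals. *Journal of Multivariate Analysis* **101**(1) 177–190.

Galinier, P., M. Habib, C. Paul. 1995. Chordal graphs and their clique graphs. *Graph-Theoretic Concepts in Computer Science*, LNCS 1017, 358–371.

Grötschel, M., L. Lovász, A. Schrijver. 1981. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* **1**(2) 169–197.

Ito, M., A. Saito, T. Nishizeki. 1989. Secret sharing scheme realizing general access structure. *Electronics and Communications in Japan, Part III* **72**(9) 56–64.

Kaas, R., J. Dhaene, M. J. Goovaerts. 2000. Upper and lower bounds for sums of random variables. *Insurance: Mathematics and Economics* **27**(2) 151–168.

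Kobayashi, Y., K. Takazawa. 2017. Randomized strategies for cardinality robustness in the knapsack problem. *Theoretical Computer Science* **699** 53–62.

Mao, T., R. Wang, Q. Wu. 2022. Model aggregation for risk evaluation and robust optimization. arXiv:2201.06370.

Matuschke, J., M. Skutella, J. A. Soto. 2018. Robust randomized matchings. *Mathematics of Operations Research* **43**(2) 675–692.

Mayhew, D., A. Probert. 2024. Reduced clique graphs: A correction to "Chordal graphs and their clique graphs". *Graphs and Combinatorics* **40**.

Meilijson, I., A. Nadas. 1979. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* **16** 671–677.

Rüschendorf, L. 1991. Bounds for distributions with multivariate marginals. *Stochastic Orders and Decision under Risk*, IMS Lecture Notes–Monograph Series 19, 285–310.

Shaked, M., J. G. Shanthikumar. 2007. *Stochastic Orders*. Springer.

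Vorob'ev, N. N. 1962. Consistent families of measures and their extensions. *Theory of Probability and Its Applications* **7** 147–163.

Zhao, Z. 2026. Same pairwise distributions, different portfolio tail risk: Bounding expected shortfall and valuing complete observations under log-concavity. arXiv:2612.45625.
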